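# On Large Margin Voting with Dissimilarity Functions: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Wang, Yang and Feng that an $(\varepsilon,\gamma,B)$-good dissimilarity function yields a large margin convex combination of decision stumps built from random pairs of examples. We give a short proof that needs no importance weighted estimator, no normalization of random coefficients and no appeal to a concentration theorem. It rests on the fact that drawing one more pair cannot make the best subset of the stumps worse. The proof also gives more than the original statement: the margin grows from $\gamma/B$ to $\gamma$, and the number of pairs falls from $(4B^2/\gamma^2)\ln(1/\delta)$ to $(4B/\gamma^2)\ln(1/\delta)$. A separate example shows that this number is optimal up to a constant factor.

## 1. Introduction

Images, shapes and many other objects are easier to compare with one another than to describe by features. A learner may then have nothing to work with except a dissimilarity function, and one wants to know which properties of that function make accurate classification possible.

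Balcan and Blum (2006) gave such properties for bounded similarity functions. Wang, Yang and Feng (2007) treated unbounded dissimilarities by means of decision stumps, each of which reports whether an object is closer to a given positive example or to a given negative one. Their main result (Theorem 5 of their paper) assumes that a random stump has an advantage on most examples when its pair comes from a certain reweighted distribution. It concludes that stumps drawn from the *original* distribution have a convex combination with a large margin.

The proof of that theorem simulates the reweighted distribution. It multiplies each stump by a density ratio, applies the inequality of Hoeffding (1963) at each test point, normalizes the coefficients, averages over the test points and applies Markov's inequality. The simplest version we know is due to Kar and Jain (2011, Theorem 2), who work in a more general framework and take the same steps but leave the coefficients unnormalized. In a related model, Balcan, Blum and Srebro (2008) give equal weight to the sampled points that belong to a random "reasonable" set. They use one tail bound for the number of these points and another for their vote. Their result anticipates, up to constants, the linear dependence on $B$ obtained below.

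A second line of work analyzes voting through the exponential loss. The loss we use, and the way it bounds the margin error, come from Schapire et al. (1998); see also Rätsch and Warmuth (2005). That a mixture with a large margin supplies a useful base classifier for every weighting of the examples is also classical (Freund & Schapire, 1996). Boosting with randomly drawn base classifiers appears in the DBoost algorithm of Wang et al. (2007), and has been analyzed in other settings by Perrot and von Luxburg (2019), Lu and Mazumder (2020) and Karchmer and Malach (2025).

In this paper we prove the theorem without simulating the reweighted distribution. We follow a single number, the least exponential loss of any subset of the stumps drawn so far. Its decrease at each draw is nonnegative, and the mean of a nonnegative quantity loses at most a factor $B$ in passing from the reweighted distribution to the original one. The resulting proof is our contribution. The only probabilistic inequality it quotes is Markov's.

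Section 2 contains the proof and a discussion of it. Section 3 describes a selection rule that the proof suggests, and Section 4 concludes.

## 2. Theory

### 2.1. Notations

Let $P$ be a distribution of examples $z=(x,y)\in X\times\{-1,1\}$ with class conditional densities $p(x\mid y)$. A dissimilarity is any nonnegative measurable function $d$ on $X\times X$. We put $\mathrm{sgn}(t)=1$ for $t>0$ and $\mathrm{sgn}(t)=-1$ for $t\le 0$.

A *random pair* $(x',x'')$ consists of independent draws from $p(\cdot\mid 1)$ and $p(\cdot\mid -1)$. Its stump is

$$h(x)=\mathrm{sgn}\,[\,d(x,x'')-d(x,x')\,].$$

We write $E$ for the expectation over one random pair, and $h_1,\dots,h_n$ for the stumps of $n$ independent random pairs. Throughout, $0<\gamma\le 1/2$ and $0<\delta<1$.

### 2.2. The Sufficient Condition and the Main Theorem

We first recall the condition of Wang et al. (2007, Definition 4). They require strict inequality in its first part, which we will not need.

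**Definition 1** *The dissimilarity $d$ is $(\varepsilon,\gamma,B)$-good if there are probability densities $\tilde p(\cdot\mid 1)$, $\tilde p(\cdot\mid -1)$ and a set $M$ of examples with $P(M)\ge 1-\varepsilon$ such that:*

1. *$\tilde p(x\mid y)\le\sqrt B\;p(x\mid y)$ for all $x$ and $y$.*
2. *For each $(x,y)\in M$, independent draws $u\sim\tilde p(\cdot\mid y)$ and $v\sim\tilde p(\cdot\mid -y)$ satisfy $d(x,u)<d(x,v)$ with probability at least $1/2+\gamma$.*

Let $\tilde E$ denote the expectation over a pair drawn from $\tilde p$ in place of $p$. By the first part, every function $g$ of a pair satisfies

$$E[g]\ \ge\ \tilde E[g]/B\qquad\text{if } g\ge 0. \tag{1}$$

In particular $B\ge1$. A stump outputs $y$ whenever $x$ is strictly closer to the member of its pair with label $y$, so the second part gives

$$\tilde E[\,y\,h(x)\,]\ \ge\ 2\gamma\qquad\text{if }(x,y)\in M. \tag{2}$$

The next theorem shows that a plain average of some of the stumps has a large margin.

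**Theorem 2** *Let $d$ be $(\varepsilon,\gamma,B)$-good and let $n\ge(4B/\gamma^2)\ln(1/\delta)$. With probability at least $1-\delta$ over $n$ random pairs, there is a nonempty $S\subseteq\{1,\dots,n\}$ such that $f=\frac1{|S|}\sum_{i\in S}h_i$ satisfies*

$$P\big(y f(x)\le\gamma\big)\ \le\ \varepsilon+\delta .$$

**Proof:** Define the loss of a set of indices, and the least loss available after $k$ draws, by

$$L(S)=\int_M\ \prod_{i\in S}e^{\gamma(\gamma-y h_i(x))}\,dP,\qquad L_k=\min_{S\subseteq\{1,\dots,k\}}L(S).$$

The empty set is allowed, so $1\ge P(M)=L_0\ge L_1\ge\cdots\ge0$.

Since $yh(x)=\pm1$, we have $e^{-\gamma yh(x)}=\cosh\gamma-yh(x)\sinh\gamma$. Hence, by (2), every $(x,y)\in M$ satisfies

$$\tilde E\big[e^{\gamma(\gamma-yh(x))}\big]\ \le\ e^{\gamma^2}(\cosh\gamma-2\gamma\sinh\gamma)\ \le\ 1-\gamma^2/2. \tag{3}$$

The last step holds because the middle expression equals $1$ at $\gamma=0$ and has derivative $-(1+4\gamma^2)e^{\gamma^2}\sinh\gamma\le-\gamma$.

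Fix the first $k$ pairs and a set $S$ attaining $L_k$, and take expectations over the next pair. Using (3) under the integral sign,

$$\tilde E[L_{k+1}]\ \le\ \tilde E\big[L(S\cup\{k+1\})\big]\ \le\ (1-\gamma^2/2)\,L_k .$$

The decrease $L_k-L_{k+1}$ is nonnegative, so (1) applies to it:

$$E[L_k-L_{k+1}]\ \ge\ \frac1B\,\tilde E[L_k-L_{k+1}]\ \ge\ \frac{\gamma^2}{2B}\,L_k. \tag{4}$$

By induction, the mean of $L_n$ over all $n$ pairs is at most $\big(1-\frac{\gamma^2}{2B}\big)^n\le e^{-n\gamma^2/(2B)}\le\delta^2$. By Markov's inequality, $L_n\le\delta$ with probability at least $1-\delta$.

On this event, let $S$ attain $L_n$. If $S$ is nonempty, the integrand of $L(S)$ equals $e^{\gamma|S|(\gamma-yf(x))}$, which is at least $1$ wherever $yf(x)\le\gamma$. Therefore

$$P\big(yf(x)\le\gamma\big)\ \le\ \varepsilon+L(S)\ \le\ \varepsilon+\delta.$$

If $S$ is empty, then $1-\varepsilon\le P(M)\le\delta$, and the claim holds for every nonempty set. □

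The original theorem follows with its constants unchanged.

**Corollary 3** (Wang et al., 2007, Theorem 5) *Let $d$ be $(\varepsilon,\gamma,B)$-good and let $n\ge(4B^2/\gamma^2)\ln(1/\delta)$. With probability at least $1-\delta$ over $n$ random pairs, there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ such that $f=\sum_i\alpha_ih_i$ satisfies $P(yf(x)\le\gamma/B)\le\varepsilon+\delta$.*

**Proof:** We have $B^2\ge B$ and $\gamma/B\le\gamma$. Apply Theorem 2, and put $\alpha_i=1/|S|$ for $i\in S$ and $\alpha_i=0$ otherwise. □

### 2.3. Discussion of the Proof

Nothing in this subsection is needed for the results above. We first explain where the saving comes from.

The earlier proofs change the distribution inside the expected vote. A vote has a sign, so (1) does not apply to it, and the exact density ratio must be carried along as a coefficient. This creates two further tasks. The summands become general bounded variables, which calls for Hoeffding's inequality. The coefficients also have a random sum, possibly zero, by which one must divide to reach a convex combination. These two steps are where $B^2$ and $\gamma/B$ enter.

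In (4) the distribution is changed inside a nonnegative quantity, and neither task arises. An exponential moment is still present, as it is inside the proof of Hoeffding's inequality. Here it is the moment of a single random sign, and (3) is the entire calculation.

One might suspect that the crude bound (1) wastes pairs. The following example shows that it costs at most a constant factor, even if no margin is required. The factor $\gamma^{-2}\ln(1/\delta)$ is familiar from boosting by majority (Freund, 1995), and inequality (5) below is the standard two-point testing bound of Le Cam (1973).

**Proposition 4** *Let $B\ge2$, $\gamma\le1/6$ and $\delta<1/8$. There are a learning problem and a $(0,\gamma,B)$-good dissimilarity with the following property. If*

$$n\le\frac{B}{48\gamma^2}\ln\frac1{8\delta},$$

*then with probability at least $1/2$ over $n$ random pairs, every classifier that depends on $x$ only through $h_1(x),\dots,h_n(x)$ has error greater than $\delta$.*

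**Proof:** An instance is a tuple $x=(y,r,j,\xi)$ with label $y$. Let $P_0$ make the four coordinates independent, as follows. The label $y$ is uniform. The flag $r\in\{0,1\}$ equals $1$ with probability $\sqrt{2/B}$. The index $j$ is uniform on $\{1,\dots,N\}$. The vector $\xi\in\{-1,1\}^N$ has independent entries of mean $3\gamma$.

Let $A$ be the event $\sum_l\xi_l\ge2\gamma N$. By the law of large numbers we can choose $N$ so that $P_0(A)>1-\delta$. The learning problem is $P=P_0(\cdot\mid A)$. For $x=(y,r,j,\xi)$ and $u=(y_u,r_u,j_u,\xi^u)$, put

$$d(x,u)=\begin{cases}2-y\,\xi_{j_u}& y_u=1,\ r_u=1,\\ 2& y_u=-1,\ r_u=1,\\ 0& y_u=1,\ r_u=0,\\ 4& y_u=-1,\ r_u=0.\end{cases}$$

Call a pair *useful* if both of its flags equal $1$. A useful pair produces no ties and has stump $h(x)=y\,\xi_{j'}$, where $j'$ is the index of its positive member. Every other pair has the constant stump $1$.

Let $\tilde p$ be $p$ conditioned on $r=1$. The density ratio is at most $\sqrt{B/2}<\sqrt B$. On $A$, at least a fraction $1/2+\gamma$ of the entries of $\xi$ equal $1$. Hence $d$ is $(0,\gamma,B)$-good.

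The expected number of useful pairs is $2n/B$, so with probability at least $1/2$ there are at most $4n/B$ of them. Fix such a sample. Its stumps reveal only the values $y\,\xi_l$ for some $k\le4n/B$ distinct indices $l$. Let $a$ and $b$ be the probability mass functions of this vector of values under $P_0$, given $y=1$ and $y=-1$ respectively. Any classifier based on the vector has $P_0$-error at least

$$\frac12\sum\min(a,b)\ \ge\ \frac14\Big(\sum\sqrt{ab}\Big)^2=\frac14(1-9\gamma^2)^k, \tag{5}$$

by the Cauchy–Schwarz inequality and $\sum\max(a,b)\le2$. Since $1-t\ge e^{-4t/3}$ for $0\le t\le1/4$, this is at least $\frac14e^{-48\gamma^2n/B}\ge2\delta$. The $P$-error is therefore at least $2\delta-(1-P_0(A))>\delta$. □

## 3. A One-Pass Selection Rule

The minimum over all subsets makes the proof easy to state, but a good subset can also be found in one pass. Start with $S_0=\emptyset$. When pair $k+1$ arrives, let $S_{k+1}$ be whichever of $S_k$ and $S_k\cup\{k+1\}$ has the smaller loss, keeping $S_k$ in case of a tie. Then

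$$L(S_{k+1})\le L(S_k),\qquad L(S_{k+1})\le L(S_k\cup\{k+1\}).$$

These are the only properties of the minimum that were used, so the proof of Theorem 2 holds with $L(S_k)$ in place of $L_k$.

This rule is boosting with the fixed step $\gamma$, in which a random stump is discarded unless it lowers the loss. It never evaluates $\tilde p$. It does use $P$ and $M$, so our result, like the original theorem, asserts that a good combination exists. Learning one from finitely many examples is a separate step.

## 4. Conclusion and Discussion

We have derived the large margin theorem for good dissimilarity functions from one recursion for the least exponential loss and one use of Markov's inequality. The argument improves both the margin and the number of pairs by a factor $B$, and the resulting number of pairs has the optimal order.

The dissimilarity enters only through (1) and (2). Theorem 2 therefore holds for any random $\pm1$-valued base classifier with these two properties. In particular, the reweighted distribution need not make the two members of a pair independent.
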